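\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Sig}{Sig}

\begin{document}
\begin{frontmatter}
\title{Long-time behaviour of VPNets: Ergodic approximation of integrable source-free dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Volume-preserving networks (VPNets) can approximate one step of any source-free flow, but their long-time behaviour was left open. We study it for integrable flows in $\R^D$ with a first integral whose level sets are tori. Our main theorem states that, for $r\le D^2/8-O(D)$, every such flow is a $C^r$ limit of smooth source-free flows that are ergodic on a whole shell of these tori. Hence there are arbitrarily accurate VPNets whose time averages forget the first integral. Conversely, for nondegenerate frequencies, accuracy in $C^r$ with $r\ge D^2+8$ keeps the first integral almost constant along every orbit for all time, and gives linear error growth for most orbits. Volume preservation therefore protects the conservation law only when the error is small in a number of derivatives of order $D^2$.
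\end{abstract}
\end{frontmatter}

\section{Introduction}
Neural networks have become a common tool for recovering a dynamical system from observed trajectories. A trained model is used by iterating it, often far beyond the time span of the data, so its value depends on how the one-step errors accumulate. This is a main reason for building geometric structure into the architecture.

The Hamiltonian case is the best understood \cite{hnn,sympnets}. For integrable systems, Chen and Tao \cite{chentao} proved that a symplectic model with error $\varepsilon$ in an analytic norm has prediction error $O(\varepsilon t)$ up to time $1/\varepsilon$, for most initial conditions. Hamiltonian KAM theory needs few derivatives. With $n$ degrees of freedom and Kolmogorov's nondegeneracy condition, any number above $2n$ suffices \cite{salamon,bounemoura}, while with fewer a given torus can be destroyed \cite{chengwang}.

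For source-free systems, Zhu, Zhu, Zhang, Tang and Liu \cite{vpnets} introduced R-VPNets and LA-VPNets, together with approximation theorems in the uniform norm; see also \cite{bajars,zjt}. They asked for long-time error estimates comparable to those of \cite{chentao}. Recent long-time bounds for learned models assume that a conjugacy has been learned accurately \cite{he}, or add up the one-step defects of an invariant \cite{wang}. Our question is what volume preservation guarantees by itself.

We recall the background. A field $f$ on $\R^D$ is source-free if $\dive f=0$, and its flow then preserves volume. Suppose that the flow is linear on a one-parameter family of tori of dimension $D-1$. Cheng and Sun \cite{chengsun}, Herman (see \cite{yoccoz}) and Xia \cite{xia} showed that, under a nondegeneracy condition, many of these tori survive volume-preserving perturbations that are small in a sufficiently smooth topology. The tori separate phase space. They are the standard obstruction to ergodicity for smooth volume-preserving systems, and they underlie the linear error growth of volume-preserving integrators reported in \cite{quispel}. Their breakup has been studied numerically \cite{meiss}. In weak topologies the picture is the opposite: a generic volume-preserving homeomorphism of a compact connected manifold is ergodic \cite{ou}, and a $C^1$-generic volume-preserving diffeomorphism is transitive \cite{bc}.

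The Hamiltonian results suggest that the transition occurs at a smoothness of order $D$. We show that it occurs at order $D^2$, and that below this order the obstruction disappears entirely. The contributions are the following.
\begin{itemize}
\item For $r\le D^2/8-O(D)$, every integrable flow of this kind is a $C^r$ limit of smooth source-free flows that are ergodic on a shell. This is the main result. We know of no earlier ergodic approximation of nondegenerate integrable flows even for $r=2$.
\item In the same range there are VPNets, arbitrarily accurate in $C^r$, whose infinite-time averages are nearly independent of the initial condition.
\item For $r\ge D^2+8$, every sufficiently accurate volume-preserving model satisfies an estimate of the kind requested in \cite{vpnets}, with no restriction on time.
\end{itemize}
The last item is proved by the classical method of analytic smoothing \cite{salamon}, with a frequency map that is extended at each step as in \cite{russmann}. The count of derivatives comes from a theorem of Kleinbock and Margulis \cite{km}. The main result uses the conjugation method of Anosov and Katok \cite{ak}, in the category form of Fathi and Herman \cite{fh}. That method starts from periodic flows, and most of our work goes into making it applicable to flows with twist.

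Section \ref{sec:setting} describes the networks and the dynamics. Section \ref{sec:results} states and proves the theorems. Section \ref{sec:bench} discusses the two benchmarks of \cite{vpnets}, and Section \ref{sec:concl} lists what remains open.

\section{Prediction problem and the VPNet architectures}\label{sec:setting}
Let $f$ be a smooth source-free field on $\R^D$, $D\ge2$. We take the time step of the data as the unit of time and write $\phi$ for the time-one map. A model $\psi$ predicts $\phi^t(x)$ by $\psi^t(x)$. Table \ref{tab:not} collects the notation.

\begin{table}[htbp]
\centering
\begin{tabular}{l|p{330pt}}
\toprule
$\T$, $n$ & The circle $\R/2\pi\Z$ with normalized measure, and $n=D-1$.\\
$V_\Omega$ & The field $\Omega(a)\cdot\partial_\theta$ in coordinates $(\theta,a)$, $\theta\in\T^n$.\\
$M_s$ & The shell $\T^n\times[-s,s]$.\\
$\av{U}$ & The average of $U$ over the angles, a function of $a$.\\
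$h_*V$, $h^*V$ & Push-forward and pull-back of a vector field.\\
$C$, $c$ & Positive constants that may change from line to line.\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\subsection{Modules and networks}
We use the architectures of \cite{vpnets} with the sigmoid activation. Let $I$ be a block of consecutive coordinates. A residual module adds $A\Sig(Wx_{I^c}+b)$ to $x_I$, and an activation module adds $A\Sig(x_{I^c})$. A linear module is a map $x\mapsto Sx+b$ in which $S$ is a product of block shear matrices. These include the elementary matrices, so $S$ ranges over $SL(D,\R)$. An R-VPNet is a composition of residual modules, and an LA-VPNet alternates linear and activation modules. Both are smooth volume-preserving diffeomorphisms of $\R^D$.

\subsection{Integrable shells}
\begin{definition}
An \emph{integrable shell} of $f$ is a smooth embedding of $M_3$ into $\R^D$, with constant Jacobian determinant, that pulls $f$ back to a field $V_\omega$. It is \emph{nondegenerate} if the frequency curve $\omega$ is real analytic and $\det(\omega',\dots,\omega^{(n)})$ has no zero.
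\end{definition}
We identify $M_s$ with its image. Then $\phi(\theta,a)=(\theta+\omega(a),a)$, and $a=a(x)$ is a first integral. The model is not assumed to know these coordinates.

\section{Long-time results of VPNets}\label{sec:results}
\begin{theorem}[Stability theorem]\label{thm:stab}
Let $f$ have a nondegenerate integrable shell and let $r=D^2+8$. There are $\varepsilon_*,c,C>0$ such that the following holds for every volume-preserving $C^r$ diffeomorphism $\psi$ of $\R^D$ with $\norm{\psi-\phi}_{C^r(M_2)}\le\varepsilon$, where $0<\varepsilon\le\varepsilon_*$.
\begin{enumerate}[(a)]
\item Each $x\in M_1$ lies between two $\psi$-invariant Lipschitz graphs over $\T^n$ on which $|a-a(x)|\le C\varepsilon^c$. Moreover, $|a(\psi^tx)-a(x)|\le C\varepsilon^c$ for all $t\ge1$.
\item For $0<\eta<1$, all $x\in M_1$ outside a set of volume at most $\eta$ satisfy
\[
|a(\psi^tx)-a(x)|\le C\eta^{-C}\varepsilon,\qquad |\psi^tx-\phi^tx|\le C\eta^{-C}\varepsilon\,t\qquad\text{for all }t\ge1 .
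\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Ergodic approximation theorem]\label{thm:erg}
There is an absolute constant $C_0$ with the following property. Let $f$ have an integrable shell, let $0<\varepsilon<1$, and let $r$ be an integer with
\begin{equation}\label{eq:range}
0\le r\le\max\{D-13,\ D^2/8-C_0D\}.
\end{equation}
\begin{enumerate}[(a)]
\item There is a $C^\infty$ source-free field $\tilde f$, equal to $f$ outside $M_{1+\varepsilon}$, with $\norm{\tilde f-f}_{C^r}<\varepsilon$, whose time-one map is ergodic on a smooth invariant shell $\tilde M$ with $M_{1-\varepsilon}\subset\tilde M\subset M_{1+\varepsilon}$.
\item Suppose that the shell is nondegenerate. Let $U$ be a continuous vector-valued function on $\R^D$, with mean $\bar U$ over $M_1$. There is an R-VPNet $\psi$ with $\norm{\psi-\phi}_{C^r(M_2)}<\varepsilon$ such that
\[
\Big|\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}U(\psi^tx)-\bar U\Big|<\varepsilon
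\]
for all $x\in M_1$ outside a set of volume at most $\varepsilon$. The same holds for LA-VPNets.
\end{enumerate}
\end{theorem}

If $U$ extends $a$, the true time average is $a(x)$, while the predicted one is close to $0$. So for every nondegenerate shell, the least $r$ for which Theorem \ref{thm:stab}(a) holds lies between $D^2/8-C_0D$ and $D^2+8$.

Theorem \ref{thm:erg} rests on two propositions. A subspace of $\R^n$ is rational if it is spanned by integer vectors. We call a curve $\Omega$ \emph{$s$-resonant at $b$} if it maps a neighbourhood of $b$ into a rational subspace of codimension $s$. The subspace may depend on $b$.

\begin{proposition}\label{prop:erg}
Let $n\ge7$, and let $\Omega$ be smooth and $5$-resonant at every point of a compact interval $J$. Then $V_\Omega$ is a $C^\infty$ limit of smooth source-free fields on $\T^n\times J$, tangent to the boundary, whose time-one maps are ergodic.
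\end{proposition}

\begin{proposition}\label{prop:res}
Let $r$ satisfy \eqref{eq:range}, let $\omega:\T\to\R^n$ be smooth and let $\varepsilon>0$. There are a smooth curve $\Omega$ that is $5$-resonant at every point, and a smooth volume-preserving diffeomorphism $\Psi$ of $\T^n\times\T$, such that
\[
\norm{\Psi-\id}_{C^0}<\varepsilon,\qquad \norm{\Psi_*V_\Omega-V_\omega}_{C^r}<\varepsilon .
\]
\end{proposition}

We prove these first, then two auxiliary lemmas, and finally the theorems.

\subsection{Proof of Proposition \ref{prop:erg}}
Where the frequency is resonant, a very slow motion can replace the flat tori by tori that stretch across the whole layer. The first lemma does this in such a way that most of the new frequencies lie in a rational plane, which allows the operation to be repeated.

\begin{lemma}\label{lem:merge}
Let $\Omega:[u,v]\to\R^n$ be smooth with values in a proper rational subspace, and let $\eta>0$ be small. Every $C^\infty$ neighbourhood of $V_\Omega$ contains a field $h_*V_{\tilde\Omega}$, where $h$ is a volume-preserving diffeomorphism of $\T^n\times[u,v]$, such that $h=\id$ and $\tilde\Omega=\Omega$ near the boundary and the following hold for a rational plane $F$ and points $u'\in(u,u+\eta)$, $v'\in(v-\eta,v)$.
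\begin{enumerate}[(i)]
\item $\tilde\Omega$ lies in $F\setminus\{0\}$ on $[u',v']$, in $F+\spn\Omega([u,u+\eta])$ on $[u,u']$, and in $F+\spn\Omega([v-\eta,v])$ on $[v',v]$.
\item For $b\in[u',v']$ and $1$-Lipschitz $U$, the value $\av{U\circ h}(b)$ is within $\eta$ of the mean of $U$ over $\T^n\times[u,v]$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a change of angles in $SL(n,\Z)$, we have $\theta=(\chi,z)\in\T\times\T^{n-1}$ and the $\chi$-component of $\Omega$ vanishes. We regard $\Omega$ as $\R^{n-1}$-valued. Fix $\eta'\ll\eta$, and put $I=[u+\eta',v-\eta']$ and $I'=[u+2\eta',v-2\eta']$. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $I'$ and supported in the interior of $I$.

\emph{Step 1: a foliation.} Take an auxiliary annulus $\T\times[u,v]$ with coordinates $(s,a)$. Choose disjoint closed arcs $A_0,A_1$, with $0$ interior to $A_1$, and a diffeomorphism $\kappa:A_0\to I$. There is a smooth function $Q$ without critical points, with values in $[u,v]$, such that
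\[
Q=a\ \text{ near the boundary and on }A_1\times[u,v],\qquad Q=\kappa(s)\ \text{ on }A_0\times I .
\]
Indeed, extend $\kappa$ with $\kappa'\ne0$ to a slightly larger arc, and let $0\le\lambda\le1$ be supported in that arc and equal to $1$ on $A_0$. Let $\hat Q(s,a)$ equal $a$ near the boundary and $\kappa(s)$ for $a\in I$, with $\partial_a\hat Q>0$ for $a\notin I$. Set $Q=(1-\lambda(s))a+\lambda(s)\hat Q$. Then $\partial_aQ>0$ unless $\lambda(s)=1$ and $a\in I$, and at such points $\partial_sQ=\kappa'\ne0$. The level sets of $Q$ are circles, each crossing $\{s=0\}$ once.

\emph{Step 2: averages along the leaves.} Let $\rho_0,\rho_1$ be smooth probability densities on $\T$, positive exactly in the interiors of $A_0,A_1$. Let $m$ be the density of the image of $\rho_0$ under $\kappa$. We choose $\rho_0$ so that $\int_{I'}m\ge1-\eta'$, and put
\[
\rho(s,a)=\zeta(a)\rho_0(s)+(1-\zeta(a))\rho_1(s).
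\]
For $\tau\ge0$ and a smooth function $U$, let $\mathcal M_\tau U$ be the density of the image of $U(\rho+\tau)\,ds\,da$ under $Q$. It is smooth, because $Q$ is a submersion, and it is affine in $\tau$. If $U$ depends only on $a$, then
\begin{equation}\label{eq:M0}
\mathcal M_0U=m\int\zeta U\,da+(1-\zeta)U .
\end{equation}
Take $\tau>0$ and a nonzero rational vector $e$ near $\int\zeta\Omega\,da$, and set
\[
N=m\,e+(1+\tau)(1-\zeta)\Omega .
\]
The difference $N-\mathcal M_\tau\Omega$ vanishes near $u$ and $v$. By \eqref{eq:M0}, it tends to $0$ in $C^\infty$ as $\tau\to0$ and $e\to\int\zeta\Omega\,da$. Every level circle meets $\{\rho>0\}$. We can therefore fix a smooth $\xi\ge0$, compactly supported in $\{\rho>0\}$, with $\mathcal M_0\xi>0$ on $[u,v]$. The function
\[
g=\xi\cdot\frac{N-\mathcal M_\tau\Omega}{\mathcal M_\tau\xi}\circ Q
\]
vanishes near the boundary, tends to $0$ in $C^\infty$, and satisfies $\mathcal M_\tau(\Omega+g)=N$.

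\emph{Step 3: the new field.} Let $\Theta$ be the diffeomorphism of the annulus that preserves $a$ and the orientation, fixes $\{s=0\}$, and sends $(\rho+\tau)\,ds\,da/(1+\tau)$ to Lebesgue measure. Fix an integer $q\ge1/\eta'$ and put
\[
\tilde Q(\chi,a)=Q\circ\Theta^{-1}(q\chi,a),\qquad \tilde g(\chi,a)=g\circ\Theta^{-1}(q\chi,a).
\]
Since $\rho$ is bounded below on the support of $\xi$, the function $\tilde g$ also tends to $0$ in $C^\infty$.

Let $(\chi,a)=G(\varphi,b)$ be action-angle coordinates for $\tilde Q$. Here $b-u$ is the area below the level circle, and $\varphi$ is measured from $\{\chi=0\}$. The map $G$ preserves area and is the identity near the boundary. Let $\hat\Omega(b)$ be the $\varphi$-average of $(\Omega+\tilde g)\circ G$. It equals $N/\mathcal M_\tau1$, evaluated at the corresponding level of $\tilde Q$. Let $[u',v']$ consist of the values of $b$ that correspond to levels in $I'$.

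Finally, choose a $C^\infty$-small function $\delta(b)$ that vanishes near $u$ and $v$, and is positive on $[u',v']$ and on the support of $(\Omega+\tilde g)\circ G-\hat\Omega$. The field
\[
G_*(\delta(b)\partial_\varphi)+(\Omega+\tilde g)\cdot\partial_z
\]
is as close to $V_\Omega$ as we wish. Let $w$ be the solution of $\delta\,\partial_\varphi w=(\Omega+\tilde g)\circ G-\hat\Omega$ that has zero average and vanishes near the boundary. Let $h$ apply $G$ to $(\varphi,b)$ and add $w(\varphi,b)$ to $z$. Then the field equals $h_*V_{\tilde\Omega}$ with $\tilde\Omega=(\delta,\hat\Omega)$. The formula for $N$ gives (i), with $F$ spanned by $(1,0)$ and $(0,e)$.

For small $\tau$, formula \eqref{eq:M0} with $U=1$ shows that $u'-u$ and $v-v'$ are $O(\eta')$. For $b\in[u',v']$, consider the image under $h$ of Haar measure on $\T^n\times\{b\}$. It is invariant under translations in $z$ and under $\chi\mapsto\chi+2\pi/q$. By \eqref{eq:M0}, its $a$-marginal tends to $\zeta\,da/\int\zeta$ as $\tau\to0$, uniformly in $b$. This proves (ii).
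\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erg}]
Let $\mathcal R$ be the set of fields $h_*V_\Omega$ such that $h$ is a smooth volume-preserving diffeomorphism of $\T^n\times J$, and $\Omega$ is $3$-resonant everywhere and $5$-resonant at both endpoints. Its $C^\infty$ closure $\overline{\mathcal R}$ is a Baire space. For a smooth $U$ of mean zero and $\varepsilon>0$, let $\mathcal O(U,\varepsilon)$ be the set of fields whose time-one map $\psi$ satisfies $\norm{N^{-1}\sum_{t<N}U\circ\psi^t}_{L^1}<\varepsilon$ for some $N$. These sets are open. A field that lies in all of them, for $U$ in a countable dense family and rational $\varepsilon$, has an ergodic time-one map. It is thus enough to show that $\mathcal O(U,\varepsilon)\cap\mathcal R$ is dense in $\mathcal R$.

Start with $h_*V_\Omega\in\mathcal R$. Choose a partition $v_0<\dots<v_l$ of $J$, $l\ge2$, such that $\Omega$ maps a neighbourhood of $[v_{i-1},v_i]$ into a rational subspace $E_i$ of codimension $3$. Let $E_-$ and $E_+$ be the subspaces of codimension $5$ at the endpoints, and put $u_0=v_0$.

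For $i=1,\dots,l$ we apply Lemma \ref{lem:merge} to the current curve on $[u_{i-1},v_i]$. We denote the resulting plane by $F_i$ and the resulting point $u'$ by $u_i$. If $\eta$ is small, then after step $i<l$ the curve lies in $F_i+E_{i+1}$ on $[u_i,v_{i+1}]$. This is a proper rational subspace, so the next step is possible. Each perturbation is chosen after the current coordinates have been fixed, so the total perturbation is arbitrarily small.

With $\eta$ small at every step, the final curve $\tilde\Omega$ lies in
\[
E_-+F_1\ \text{ on }[u_0,u_1],\qquad F_i+F_{i+1}\ \text{ on }[u_i,u_{i+1}]\ \ (1\le i<l),\qquad F_l+E_+\ \text{ on }[u_l,v_l].
\]
It lies in $F_i$ immediately to the right of $u_i$ for $i\ge1$, and it is unchanged near $\partial J$. Since $n\ge7$, the final field $\tilde h_*V_{\tilde\Omega}$ belongs to $\mathcal R$.

The last step acts on almost all of $J$. We choose its $\eta$ small compared with the inverse Lipschitz constant of $U$ in the coordinates of that step. By Lemma \ref{lem:merge}, outside a set of $b$ of arbitrarily small length, $\tilde\Omega(b)\ne0$ and $\av{U\circ\tilde h}(b)$ is arbitrarily small.

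By Fubini's theorem, for almost every real matrix $B$, translation by $B\tilde\Omega(b)$ is ergodic on $\T^n$ for almost all of these $b$. Hence $\tilde h_*V_{B\tilde\Omega}\in\mathcal O(U,\varepsilon)$ for matrices $B$ arbitrarily close to the identity. By openness we may take $B$ rational, and then this field is in $\mathcal R$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:res}}
A nondegenerate curve cannot be made resonant by a $C^n$-small change, so for large $r$ the frequencies must be changed indirectly. We use Fourier modes of size at most $CK$ whose small divisors have complex zeros at a distance $d\ll1/K$ from the real axis. A derivative of such a perturbation costs only a factor $K$, but its second-order effect on the frequency has poles at these zeros. With enough poles, this effect can be prescribed down to scales close to $d$.

Put $p=n-10$, and write $\theta=(x,y)\in\T^p\times\T^{10}$ and $\omega=(\alpha,\beta)$. After a $C^r$-small change, $\omega$ is a trigonometric polynomial of degree at most $N$, with $N\ge p$. For $p\ge20$ and $d$ a small power of $1/2$, set
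\[
\gamma=\frac1p,\qquad K=d^{-(4+5\gamma)/(p-3)},\qquad M=\lceil d^{-1-\gamma}\rceil,\qquad a_j=\frac{2\pi j}M\quad(1\le j\le M).
\]
Note that $K^p\le d^{-5}$ and $K\le d^{-1/4}$.

\begin{lemma}\label{lem:generic}
Almost every $\R^p$-valued trigonometric polynomial $\alpha$ of degree at most $N$ has the following properties.
\begin{enumerate}[(i)]
\item The vectors $\alpha,\alpha',\dots,\alpha^{(p-2)}$ are linearly independent at every $a\in\T$.
\item $|k\cdot\alpha(a)|+|k\cdot\alpha'(a)|\ge c|k|^{-p}$ for all $a\in\T$ and $k\in\Z^p\setminus\{0\}$.
\item If $p\ge20$ and $d$ is small, there are $k_1,\dots,k_M\in\Z^p$, with $|k_j|\le CK$ and $k_i\ne\pm k_j$ for $i\ne j$, such that $\mu_j=k_j\cdot\alpha$ satisfies
\begin{equation}\label{eq:jet}
|\mu_j(a_j)-d^2|\le d^{2+\gamma},\qquad|\mu_j'(a_j)|\le d^{1+\gamma},\qquad|\mu_j''(a_j)-2|\le d^\gamma .
\end{equation}
\end{enumerate}
\end{lemma}
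\begin{proof}
Draw $\alpha$ uniformly from a ball of coefficients. The evaluation of a jet of order at most $2N$ is a surjective linear map, so such a jet has bounded density and bounded support, uniformly in $a$. Matrices of size $p\times(p-1)$ without full rank form a set of codimension two. Parametric transversality gives (i).

Suppose that $|k\cdot\alpha|+|k\cdot\alpha'|<\eta$ somewhere. Then this sum is at most $C\eta$ at a point of a grid of mesh $\eta/|k|$. The probability of this event is at most $C(|k|/\eta)(\eta/|k|)^2$. Taking $\eta=c|k|^{-p}$, summing over $k$ and letting $c\to0$ gives (ii).

For (iii), consider the convex body
\[
\mathcal K_j=\{z\in\R^p:\ |z|_\infty\le K,\ \ |z\cdot\alpha^{(i)}(a_j)|\le d^{2-i+\gamma}\text{ for }i=0,1,2\}.
\]
By the flatness theorem \cite{kl}, if a convex body in $\R^p$ contains no integer point, then some nonzero integer linear form varies on it by at most a constant depending on $p$. So if a translate of $\mathcal K_j$ misses $\Z^p$, a fixed multiple of the polar body contains some $m\in\Z^p\setminus\{0\}$. This means that
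\[
\Big|m-\sum_{i=0}^2t_i\alpha^{(i)}(a_j)\Big|\le C/K\quad\text{for some }t\text{ with }|t_i|\le Cd^{-(2-i+\gamma)} .
\]
We may take $t$ on a grid of mesh $1/K$, which leaves at most $CK^3d^{-3-3\gamma}$ choices. Also $|t|\ge c$, since $m\ne0$. For fixed $t$, the vector $\sum t_i\alpha^{(i)}(a_j)$ has density at most $C|t|^{-p}$ and length at most $C|t|$. It is therefore within $C/K$ of $\Z^p$ with probability at most $CK^{-p}$. The sum over $t$ and $j$ is at most $CK^{3-p}d^{-4-4\gamma}=Cd^\gamma$. By the Borel--Cantelli lemma, almost surely every translate of every $\mathcal K_j$ meets $\Z^p$ once $d$ is small.

By (i), there is a bounded real $z$ whose products with $\alpha,\alpha',\alpha''$ at $a_j$ are $d^2,0,2$. Translate $z+\mathcal K_j$ by $2N$ well separated vectors of length at most $CK$ that are orthogonal to these three vectors. This gives $2N$ integer solutions of \eqref{eq:jet} for each $j$, distinct up to sign. Conversely, \eqref{eq:jet} forces $\mu_j'$ to vanish within $d^{1+\gamma}$ of $a_j$. So a pair $\pm k$ can serve at most $2N$ indices $j$. Hall's marriage theorem now gives distinct pairs $\pm k_j$.
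\end{proof}

We fix such an $\alpha$, again at the cost of a small change of $\omega$.

\paragraph{The resonant curve}
Divide $\T$ by an even number of points $t_i=i\ell$. Let $\Pi_i:\R^{10}\to\R^{10}$ be the projection onto the first five coordinates for odd $i$, and onto the last five for even $i$. By Lemma \ref{lem:generic}(i), there are uniformly bounded matrices $A_i$ such that $A_i\alpha-\beta$ vanishes to order $p-1$ at $t_i$. We make them rational by a change of size $\ell^p$. Let $\zeta$ be smooth, equal to $1$ on $[-2/3,2/3]$ and supported in $(-1,1)$, and put $\zeta_i(a)=\zeta((a-t_i)/\ell)$. For any smooth curve $\tilde\alpha$ in $\R^p$ define
\begin{equation}\label{eq:beta}
\tilde\beta=\beta+F+A(\tilde\alpha-\alpha),\qquad F=\sum_i\zeta_i\Pi_i(A_i\alpha-\beta),\qquad A=\sum_i\zeta_i\Pi_iA_i .
\end{equation}
Then $\Pi_i\tilde\beta=\Pi_iA_i\tilde\alpha$ for $|a-t_i|\le2\ell/3$, so $(\tilde\alpha,\tilde\beta)$ is $5$-resonant everywhere. Moreover,
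\begin{equation}\label{eq:FA}
|F^{(j)}|\le C_j\ell^{\,p-1-j},\qquad|A^{(j)}|\le C_j\ell^{-j}\qquad(j\ge0).
\end{equation}
With $\tilde\alpha=\alpha$, $\Psi=\id$ and $\ell\to0$, this proves the proposition for $r\le p-2=D-13$. For the other range in \eqref{eq:range}, taking $C_0$ large lets us assume that $p$ exceeds any given absolute constant.

\paragraph{Conventions}
For $0<\sigma\le1/2$, let $\norm{\cdot}_\sigma$ be the supremum norm on
\[
|\im x|<(1-\sigma)/K,\qquad|\im a|<(1-\sigma)d .
\]
Functions and fields are periodic and holomorphic on such a domain. Except for single Fourier modes, they are real at real points. Each step below passes from a norm $\norm{\cdot}_\sigma$ to a norm $\norm{\cdot}_{\sigma'}$, where $\sigma'$ can be prescribed provided that $\sigma$ is small enough. The number of steps does not depend on $d$. We therefore fix the values of $\sigma$ backwards from the last step, then let $d\to0$, and usually omit the subscript.

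We write $A\preceq B$ if $A\le Cd^{-c}B$, where $c$ is an \emph{absolute} constant and $C$ may depend on anything except $d$. Thus a first derivative, a sum over $j$, or a factor $K^p$ is harmless for $\preceq$. A function or field is \emph{tame} if it is a trigonometric polynomial of degree at most $2N$ in $a$. Cauchy's estimate in $x$ gives
\begin{equation}\label{eq:tame}
\norm{S}_{C^r}\le CK^r\norm{S}\qquad\text{for tame }S .
\end{equation}

Let $L=\alpha(a)\cdot\partial_x$. A source-free field on $\T^p\times\T$ consisting of a single mode $k\ne0$ has the form
\[
Y_k(u,v)=e^{ik\cdot x}\big(u\,\partial_a+(iu'k/|k|^2+v)\cdot\partial_x\big),\qquad u=u(a),\quad v=v(a)\perp k .
\]
With $\mu=k\cdot\alpha$, and with $\alpha'_\perp$ the projection of $\alpha'$ onto $k^\perp$, a direct computation gives
\begin{equation}\label{eq:bracket}
[L,Y_k(u,v)]=Y_k(i\mu u,\ i\mu v-u\alpha'_\perp).
\end{equation}

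The next lemma solves the cohomological equation at all real $a$, including the resonant ones, at the price of a tame remainder.

\begin{lemma}\label{lem:div}
A function $E$ with $\av E=0$ can be written as $E=Lw+S$. A source-free field $E$ with $\av E=0$ can be written as $E=[L,X]+S$, with $X$ and $S$ source-free. In both cases $S$ is tame, $\av S=0$, and the norms of $w$, $X$ and $S$ are $\preceq\norm E$.
\end{lemma}
\begin{proof}
Fix $k\ne0$ and put $\mu=k\cdot\alpha$. We first divide a function $e(a)$ by $\mu^2$. In the variable $z=e^{ia}$, the function $\mu$ is a Laurent polynomial with at most $2N$ zeros. Choose $h$ in the middle third of $[(1-\sigma')d,(1-\sigma)d]$ so that the circles $|z|=e^{\pm h}$ stay at distance at least $cd$ from these zeros. Let $|\im a|=h$. By factoring $\mu$ we see that $|\mu(a')|\le C|\mu(a)|$ for $|a'-a|\le2d$. Lemma \ref{lem:generic}(ii) and Cauchy's estimate at $\re a$ then give $|\mu(a)|\ge cd|k|^{-p}$.

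Integrating over the boundary of the annulus between the two circles, we obtain $e=\mu^2q+s$, where
\[
q(z)=\frac1{2\pi i}\oint\frac{e(t)}{\mu(t)^2}\frac{dt}{t-z},\qquad
s(z)=\frac1{2\pi i}\oint\frac{e(t)}{\mu(t)^2}\,\frac{\mu(t)^2-\mu(z)^2}{t-z}\,dt .
\]
Here $s$ is a Laurent polynomial of degree at most $2N$, and
\[
\norm q_{\sigma'}+\norm s_{\sigma'}\le Cd^{-3}|k|^{2p+2}\norm e_\sigma .
\]

For a scalar mode, $e(a)e^{ik\cdot x}=L(-i\mu qe^{ik\cdot x})+se^{ik\cdot x}$. For a mode $Y_k(u,v)$, write $u=\mu^2q_1+s_1$ and $v=\mu^2q_2+s_2$. By \eqref{eq:bracket},
\[
Y_k(u,v)=[L,Y_k(-i\mu q_1,\,-i\mu q_2-q_1\alpha'_\perp)]+Y_k(s_1,s_2).
\]
We sum over $k$, making conjugate choices for $\pm k$. The reduction of the $x$-strip supplies a factor $e^{-c|k|/K}$, and $\sum_k|k|^{2p+3}e^{-c|k|/K}\le CK^{3p+3}\preceq1$.
\end{proof}

We now locate the poles. By \eqref{eq:jet} and the bound $|\mu_j'''|\le CK$, we have $\mu_j(a_j+dz)=d^2(1+z^2+O(d^\gamma))$ for $|z|\le2$. By Rouch\'e's theorem, $\mu_j$ has a zero $z_j=a_j+id+O(d^{1+\gamma})$. Put
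\[
q_j(a)=4\sin\frac{a-z_j}2\,\sin\frac{a-\bar z_j}2,\qquad\nu_j=\mu_j/q_j .
\]
Then $\nu_j$ is a real trigonometric polynomial of degree less than $N$, its coefficients are $O(K)$, and $\nu_j(a_j)=1+O(d^\gamma)$. Also $\norm{1/q_j}\le Cd^{-2}$.

\begin{lemma}\label{lem:runge}
For each $\sigma'$ there is $\sigma>0$ such that, for small $d$ and every function $G(a)$, there are real numbers $c_j$ with
\[
|c_j|\le C\norm G_\sigma,\qquad\Big\lVert G-\sum_jc_j\nu_j^2/q_j\Big\rVert_{\sigma'}\le d^3\norm G_\sigma .
\]
\end{lemma}
\begin{proof}
It suffices to obtain the factor $d^{\gamma/2}$ in place of $d^3$, since the result can then be applied $6p$ times to the successive remainders. Take $\sigma=\gamma\sigma'/20$ and $\norm G_\sigma=1$. Let $G_B$ be the Fourier truncation of $G$ to $|m|\le B$, where $B=4\log(1/d)/(\sigma'd)$. Then $\norm{G-G_B}_{\sigma'}\le Cd$. Put
\[
b(t)=\sum_{|m|\le B}\hat G_me^{d|m|}e^{imt},\qquad
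\mathcal P(a)=\sum_{m\in\Z}e^{-d|m|}e^{ima}=\frac{\sinh d}{\cosh d-\cos a}.
\]
The part of $b$ with $m\ge0$ is the corresponding part of $G_B$, evaluated at $t-id$. On the line $\im a=-(1-\sigma)d$ this part is $O(\log B)$, by the $L^1$ bound for the Dirichlet kernel. Moving the line by $\sigma d$ costs at most a factor $e^{\sigma dB}=d^{-\gamma/5}$. The negative frequencies are treated in the same way, so $|b|\le d^{-\gamma/4}$.

For $|\im a|<(1-\sigma')d$ we have
\[
G_B(a)=\frac1M\sum_jb(a_j)\mathcal P(a-a_j)+O(d).
\]
Indeed, the two sides differ only in frequencies $|m|\ge M-B$, and these are damped by $e^{-\sigma'd|m|}$, where $dM\ge d^{-\gamma}$. On the same strip,
\[
|\mathcal P(a-a_j)|\le\frac{Cd}{d^2+|a-a_j|^2},\qquad
2\sinh d\ \frac{\nu_j(a)^2}{q_j(a)}=\mathcal P(a-a_j)\big(1+O(d^\gamma+K^2|a-a_j|)\big).
\]
With $c_j=2\sinh d\;b(a_j)/M$, the total error is at most
\[
Cd+Cd^{-\gamma/4}\big(d^\gamma+K^2d\log(1/d)\big)\le d^{\gamma/2}.\qedhere
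\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Put $\delta=d^{(p-2)/2}$. Since $p$ is larger than an absolute constant, every factor below that is $\preceq\delta$ is at most $d^2$.

\emph{Step 1: the variables $(x,a)$.} Define a real source-free field by
\[
X_0=\delta\sum_j\re Y_{k_j}\big(\nu_j/q_j,\,-i\alpha'_\perp/q_j^2\big),
\]
where real parts are taken at real points and continued holomorphically. Its $a$-component is $X_0^a=\delta\sum_j(\nu_j/q_j)\cos(k_j\cdot x)$. By \eqref{eq:bracket}, the field $[L,X_0]=\delta\sum_j\re Y_{k_j}(i\nu_j^2,0)$ is tame. Both fields have norm $\preceq\delta$.

We construct a tame source-free field $P$ with $\av P=0$, a volume-preserving diffeomorphism $\Phi$ and a curve $\tilde\alpha$ such that, with $\tilde L=\tilde\alpha(a)\cdot\partial_x$,
\begin{equation}\label{eq:base}
\Phi^*(L+P)=\tilde L+R,\qquad\norm P\preceq\delta,\qquad\norm{\Phi-\id-X_0}+\norm{\tilde\alpha-\alpha}\preceq\delta^2,
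\end{equation}
and $\norm R\le d^{r+1}$.

We start with $P=[L,X_0]$, $\Phi=\exp X_0$ and $\tilde\alpha=\alpha$, where $\exp$ denotes the time-one flow. Taylor's formula for the pull-back and Cauchy's estimates give \eqref{eq:base} with $\norm R\preceq\delta^2$. Whenever \eqref{eq:base} holds, $R$ is source-free. Also $\av{R^a}=0$, because $L+P$ has zero flux through every torus homologous to $\{a=0\}$. By Lemma \ref{lem:div}, $R-\av R=[L,X]+S$. Replace
\[
(P,\ \Phi,\ \tilde\alpha)\quad\text{by}\quad(P-S,\ \Phi\circ\exp X,\ \tilde\alpha+\av{R^x}).
\]
The new pull-back is $(\exp X)^*(\tilde L+R-\Phi^*S)$. In its expansion the terms $R-\av R-S+[X,L]$ cancel. The new remainder consists of $S-\Phi^*S$, the bracket $[X,\tilde L-L]$, and terms quadratic in $R,S,X$. Its norm is therefore $\preceq\delta\norm R$, and so at most $d\norm R$.

The changes in $P$, $\Phi$ and $\tilde\alpha$ are $\preceq\norm R$. They decrease geometrically from step to step, so \eqref{eq:base} persists with exponents that do not depend on the number of steps. After $r+1$ steps we have $\norm R\le d^{r+1}$.

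\emph{Step 2: the variables $y$.} Take $\ell$ comparable to $d^{1-\gamma}$ and define $\tilde\beta$ by \eqref{eq:beta}. Let $\beta^\sharp$ be given by the same formula, with $F$ and $A$ replaced by their Fourier truncations to frequencies at most $1/d$. By \eqref{eq:FA}, $\tilde\beta-\beta^\sharp$ is smaller in $C^r$ than every power of $d$. The truncations grow by at most a factor $e$ from the real axis to $|\im a|<d$, and $\ell^{p-1}\le C\delta^2$. Hence $\norm{\beta^\sharp-\beta}\preceq\delta^2$.

We look for $\R^{10}$-valued functions $g$ and $w$ of $(x,a)$, with $g$ tame and $\norm g+\norm w\preceq\delta$, such that
\[
E=(\beta+g)\circ\Phi-\tilde Lw-\beta^\sharp
\]
satisfies $\norm E\le d^{r+1}$. We use two corrections, applied componentwise.

(A) Write $E-\av E=Lw_1+S$ by Lemma \ref{lem:div}, and replace $(g,w)$ by $(g-S,w+w_1)$. The change is $\preceq\norm E$. The new error is
\[
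\av E-(S\circ\Phi-S)-(\tilde L-L)w_1,
\]
and it differs from $\av E$ by a term $\preceq\delta\norm E$.

(B) Write $\av E=e_0+G'$, with $e_0$ constant and $G$ periodic of mean zero. Take the $c_j$ of Lemma \ref{lem:runge} for $G$, and set
\[
g_1=\frac2\delta\sum_jc_j\nu_j\cos(k_j\cdot x),\qquad w_1=\frac2\delta\sum_j\frac{c_j}{q_j}\sin(k_j\cdot x).
\]
Then $g_1$ is tame and $Lw_1=g_1$. Replace $(g,w)$ by $(g-e_0-g_1,w-w_1)$. The change is $\preceq\norm E/\delta$. By \eqref{eq:base}, the new error equals $E-e_0-X_0g_1$ up to a term $\preceq\delta\norm E$, so its norm is $\preceq\norm E$. Since $X_0$ is source-free and the pairs $\pm k_j$ are distinct,
\[
\av{X_0g_1}=\partial_a\av{X_0^ag_1}=\partial_a\sum_jc_j\nu_j^2/q_j .
\]
By Lemma \ref{lem:runge} and Cauchy's estimate, the average of the new error has norm at most $Cd^2\norm E$.

Consequently, (B) followed by (A) multiplies $\norm E$ by at most $d$. For $g=w=0$, the error equals $\beta'X_0^a$ up to a term $\preceq\delta^2$, and $\av{X_0^a}=0$. One application of (A) thus gives $\norm E\preceq\delta^2$. We then apply the pair (B), (A) a further $r+1$ times. The changes in $g$ and $w$ decrease geometrically, and their sum is $\preceq\delta$.

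\emph{Step 3: conclusion.} Put $V=L+P+(\beta+g)\cdot\partial_y$. Let $\Psi$ apply $\Phi$ to $(x,a)$ and add $w(x,a)$ to $y$. This map preserves volume, and $\norm{\Psi-\id}\le d^2$. We have
\[
\Psi^*V=V_{(\tilde\alpha,\beta^\sharp)}+R+(E-Rw)\cdot\partial_y .
\]
The push-forward of the last two terms is holomorphic and $O(d^{r+1})$ on a strip of width $cd$, so it is $O(d)$ in $C^r$. The $C^{r+1}$ norms of $\Psi^{\pm1}$ are bounded by powers of $1/d$, so replacing $\beta^\sharp$ by $\tilde\beta$ has a negligible effect. With $\Omega=(\tilde\alpha,\tilde\beta)$, which is $5$-resonant everywhere, \eqref{eq:tame} gives
\[
\norm{\Psi_*V_\Omega-V_\omega}_{C^r}\le Cd+CK^r(\norm P+\norm g)\le Cd+CK^rd^{(p-2)/2-c_1}
\]
for an absolute constant $c_1$. Since $K\le d^{-4/(p-5)}$, the right side tends to $0$ whenever $r<(p-5)(p-2-2c_1)/8$. As $p=D-11$, this covers $r\le D^2/8-C_0D$ for a suitable absolute $C_0$.
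\end{proof}

\subsection{Proofs of the theorems}
We need an approximation theorem for VPNets that includes derivatives, and a Diophantine estimate that is uniform in the curve.

\begin{lemma}\label{lem:net}
Let the time-one map of a smooth source-free field on $\R^D$ be defined on a compact set. For every $r$, it is a $C^r$ limit on that set of R-VPNets, and also of LA-VPNets.
\end{lemma}
\begin{proof}
The field is the divergence of an antisymmetric matrix field. By approximating the entries we may assume that it is polynomial. It is then a finite sum of shear fields $(\xi\cdot x)^je$ with $\xi\cdot e=0$, a fact due to Anders\'en \cite{andersen}. To see this, represent a functional on homogeneous fields of degree $j$ as $q(\partial)\cdot{}$, with $q$ a homogeneous polynomial map. If it kills all shears, then $q(\xi)$ is parallel to $\xi$. So $q(\xi)=s(\xi)\xi$ for a polynomial $s$, and the functional factors through the divergence.

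The Lie--Trotter formula converges in $C^r$, and local $C^r$ limits are compatible with composition. It therefore suffices to approximate elements of $SL(D,\R)$ and maps that add a polynomial in one coordinate to another coordinate. Such a polynomial is a $C^r$ limit of sums $\sum c_i\Sig(w_i\,\cdot+b_i)$ with $w_i\ne0$ \cite{hsw}. Each sum defines a residual module, and this also covers the elementary matrices. Each single term defines a conjugate of an activation module by a linear module, and these maps compose to give the sum.
\end{proof}

\begin{lemma}\label{lem:km}
Let $\omega$ be nondegenerate. For all $\Omega$ in a $C^n([-2,2])$ neighbourhood of $\omega$ and all $K\ge1$, the set of $a\in[-5/4,5/4]$ with
\[
\dist(k\cdot\Omega(a),2\pi\Z)<K^{-n-1/2}\quad\text{for some }k\in\Z^n,\ 0<|k|\le K,
\]
has length at most $CK^{-c}$. The constants depend only on $\omega$.
\end{lemma}
\begin{proof}
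Call a function $F$ good on an interval if $|\{a\in B:|F(a)|<\eta\}|\le C(\eta/\sup_B|F|)^{1/n}|B|$ for every subinterval $B$ and every $\eta>0$. We use the following case of \cite[Theorem 5.2]{km}. Let $h(a)\in GL(n+1,\R)$ be continuous on the $3^{n+1}$-fold dilate of an interval $B$. Suppose that, for every nonzero decomposable integer multivector $w$, the function $|h(a)w|_\infty$ is good on that dilate and has supremum at least $\varrho>0$ on $B$. Then $h(a)\Z^{n+1}$ has a nonzero vector shorter than $\eta$ only on a subset of $B$ of length at most $C'\eta^{1/n}|B|$, where $C'$ depends on $n$, $C$ and $\varrho$.

Take $Q=K^{1+1/(2n+2)}$ and $h(a)(l,k)=\big(Q^n(l+k\cdot\Omega(a)/2\pi),\,k/Q\big)$. The coordinates of $h(a)w$ are linear combinations of $1,\Omega_1/2\pi,\dots,\Omega_n/2\pi$. On a short interval, every normalized combination has a derivative of some order between $0$ and $n$ that is bounded away from zero, uniformly in $\Omega$. By \cite[Lemmas 3.1 and 3.3]{km}, the functions $|h(a)w|_\infty$ are good with a uniform constant. One coordinate of $h(a)w$ is a nonnegative power of $Q$ times a nonzero integer combination, which gives a uniform $\varrho$. For $a$ in the set under consideration, the lattice has a nonzero vector of length at most $K^{-1/(2n+2)}$. Covering $[-5/4,5/4]$ by finitely many short intervals completes the proof.
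\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
A continuous graph over $\T^n$ in the shell bounds a bounded region of $\R^D$. For two disjoint graphs these regions are nested, and their difference is the layer between the graphs. This has two consequences. The layer between two invariant graphs is invariant. Also, if $\Gamma$ and $\psi(\Gamma)$ are graphs, then they intersect, because they enclose equal volumes.

Write $\psi=\phi+E$ on $M_{3/2}$, and extend $E$ to $\T^n\times\R$ with $C^r$ norm at most $C\varepsilon$. Analytic smoothing \cite{salamon} gives real entire functions $E^s$, periodic in $\theta$, such that $|E^s-E|\le C\varepsilon s^r$ at real points, $|E^s|\le C\varepsilon$ on the strip of width $s$, and $|E^s-E^{s'}|\le C\varepsilon s^r$ on the strip of width $s'\le s$. Let $s_0$ be at least $\varepsilon^{1/r}$ and at most a small constant. Set
\begin{gather*}
\kappa=\varepsilon s_0^{-r}\le1,\qquad s_j=10^{-j}s_0,\qquad\rho_j=s_j^{n+2},\\
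K_j=s_j^{-1}\log^2s_j,\qquad\varepsilon_j=\kappa s_j^{r-1},\qquad\psi_j=\phi+E^{20s_j}.
\end{gather*}
The choice $r=D^2+8$ gives $r-1>n(n+2)$ and $r-1\ge5n+6$.

We construct curves $\Omega_j$ on $[-2,2]$ and diffeomorphisms $H_j$ of $\T^n\times\R$. Put $G_{-1}=[-5/4,5/4]$, and let $G_j$ be $G_{j-1}$ minus the set in Lemma \ref{lem:km} for $(\Omega_j,K_j)$. Define the complex domains
\[
\mathcal D_j(\lambda)=\{|\im\theta|<\lambda s_j,\ \dist(a,G_j)<\lambda\rho_j\}.
\]
The induction hypothesis is that $\Omega_j$ and $H_j$ are holomorphic on $\mathcal D_j(10)$, with $|\Omega_j'|\le C$ and $|DH_j-I|\le Cs_0^2$ there and at real points, and that
\[
\psi_j\circ H_j=H_j\circ(T_j+e_j),\quad|e_j|\le\varepsilon_j\quad\text{on }\mathcal D_j(9),\qquad T_j(\theta,a)=(\theta+\Omega_j(a),a).
\]
It holds for $j=0$ with $\Omega_0=\omega$ and $H_0=\id$.

Let $\Pi$ be the projection onto the modes $0<|k|\le K_j$. Solve, with zero averages,
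\[
v\circ T_j-v=\Pi e_j^a,\qquad u\circ T_j-u=\Pi e_j^\theta+\Omega_j'v .
\]
Since $K_j\rho_j\ll K_j^{-n-1/2}$, the divisors are at least $cK_j^{-n-1/2}$ on $\mathcal D_j(9)$. Summing the modes costs a factor $Cs_j^{-n}$. Hence $|v|\le\varepsilon_js_j^{-2n-1}$ and $|u|\le\varepsilon_js_j^{-4n-2}$ on $\mathcal D_j(8)$. Let $\chi_j(a)$ equal $1$ within $6\rho_j$ of $G_j$ and $0$ beyond $7\rho_j$, with $|\chi_j^{(i)}|\le C_i\rho_j^{-i}$. Put
\[
h_j=\id+\chi_j\cdot(u,v),\qquad H_{j+1}=H_j\circ h_j,\qquad\Omega_{j+1}=\Omega_j+\chi_j\av{e_j^\theta}.
\]
At real points and on $\mathcal D_j(6)$ we have
\begin{equation}\label{eq:incr}
\norm{h_j-\id}_{C^1}\le C\varepsilon_js_j^{-5n-4}\le C\kappa s_j^2,\qquad\norm{\Omega_{j+1}-\Omega_j}_{C^n}\le C\varepsilon_j\rho_j^{-n}\le C\kappa s_j .
\end{equation}
These bounds are summable. They preserve the bounds on $\Omega_j'$ and $DH_j$, and they keep $\Omega_j$ in the neighbourhood of Lemma \ref{lem:km}.

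In the difference $(T_j+e_j)\circ h_j-h_j\circ(T_j+\av{e_j})$ the linear terms cancel, except for the Fourier tail of $e_j$. On $\mathcal D_j(3)$ this tail is at most $\varepsilon_js_j^2$, and the quadratic terms are at most $C\varepsilon_j^2s_j^{-5n-4}\le C\varepsilon_js_j^2$. Thus
\begin{equation}\label{eq:conj}
\psi_j\circ H_{j+1}=H_{j+1}\circ(T_j+\av{e_j})+O(\varepsilon_js_j)\quad\text{on }\mathcal D_j(3).
\end{equation}
Since $\varepsilon s_j^r\le\varepsilon_js_j$, we may replace $\psi_j$ in \eqref{eq:conj} by $\psi$ at real points, and by $\psi_{j+1}$ on $\mathcal D_{j+1}(9)$.

It remains to bound the drift $\av{e_j^a}$. For real $a$ within $3\rho_j$ of $G_j$, the torus $H_{j+1}(\T^n\times\{a\})$ and its image under $\psi$ are nearly flat graphs, so they intersect. By \eqref{eq:conj}, $|\av{e_j^a}(a)|\le C\varepsilon_js_j$. We also know that $|\av{e_j^a}|\le\varepsilon_j$ on the discs of radius $3\rho_j$ centred in $G_j$. The two-constants theorem on the half-discs gives $|\av{e_j^a}|\le C\varepsilon_js_j^c$ on $\mathcal D_j(1)\supset\mathcal D_{j+1}(10)$. Therefore
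\[
\psi_{j+1}\circ H_{j+1}=H_{j+1}\circ T_{j+1}+O(\varepsilon_js_j^c)\quad\text{on }\mathcal D_{j+1}(9).
\]
Local inversion of $H_{j+1}$ gives $e_{j+1}$ with $|e_{j+1}|\le C\varepsilon_js_j^c\le\varepsilon_{j+1}$. This closes the induction.

By \eqref{eq:incr}, $H_j$ converges uniformly to a homeomorphism $H$ with $|H-\id|\le C\kappa$ and $\operatorname{Lip}(H-\id)\le Cs_0^2$. Also $\Omega_j\to\Omega$ with $|\Omega-\omega|\le C\kappa$. For $a\in G=\bigcap G_j$ we obtain
\[
\psi^t(H(\theta,a))=H(\theta+t\Omega(a),a).
\]
By Lemma \ref{lem:km}, $G_{-1}\setminus G$ has length at most $Cs_0^c$. Taking $s_0=\varepsilon^{1/r}$ proves (a), since $|H-\id|\le Cs_0^2$.

The set $H(\T^n\times G)$ covers $M_1$ up to volume $Cs_0^c$. On it the two errors in (b) are at most $C\kappa$ and $C\kappa t$. Choose $s_0$ to be a small multiple of $\eta^{1/c}$. If this number is at least $\varepsilon^{1/r}$, then (b) follows. Otherwise $\eta^{-C}\varepsilon$ is bounded below, and (b) follows from (a).
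\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erg}]
(a) Extend $\omega$ smoothly from $[-3,3]$ to $\T$, and take $\Psi$ and $\Omega$ from Proposition \ref{prop:res} with an accuracy much smaller than $\varepsilon$. Proposition \ref{prop:erg} gives a field $W$ on $M_1$, arbitrarily $C^\infty$-close to $V_\Omega$, with an ergodic time-one map.

The difference $Z=W-V_\Omega$ is source-free and has $\av{Z^a}=0$. It is the sum of $Z^a\partial_a-(\nabla_\theta\Delta_\theta^{-1}\partial_aZ^a)\cdot\partial_\theta$ and a field that is tangent to the flat tori and source-free on each of them. Apply Seeley's continuous linear extension operator \cite{seeley}, in the variable $a$, to $Z^a$ and to the latter field. This extends $W$ to a source-free field on $M_3$ that is still $C^\infty$-close to $V_\Omega$.

Now $Y=\Psi_*W-V_\omega$ is source-free, has zero flux through the tori, and is arbitrarily small in $C^r(M_2)$. Let $\zeta(a)$ equal $1$ for $|a|\le1+\varepsilon/2$ and $0$ for $|a|\ge1+\varepsilon$, and put
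\[
\tilde f=f+\zeta Y-\zeta'(\nabla_\theta\Delta_\theta^{-1}Y^a)\cdot\partial_\theta .
\]
This field is source-free. It is $C^r$-close to $f$, because $\nabla_\theta\Delta_\theta^{-1}$ has an integrable kernel. It equals $\Psi_*W$ on $\tilde M=\Psi(M_1)$, which proves (a).

(b) Apply (a) with a small $\eta$ in place of $\varepsilon$. The time-one map $\tilde\phi$ of $\tilde f$ is $C^r$-close to $\phi$, and it equals $\phi$ outside $M_{1+\eta}$. By ergodicity, there is $N$ such that the $N$-step average of $U$ under $\tilde\phi$ is within $C\eta$ of $\bar U$ in $L^1(\tilde M)$. By Lemma \ref{lem:net}, we can choose a network $\psi$ of either type so close to $\tilde\phi$ in $C^{D^2+8}(M_3)$ that the same bound holds for $\psi$.

Theorem \ref{thm:stab}, with $a$ rescaled, applies in each of the two layers $1+\eta<|a|<1+2\eta$. If $\psi$ is close enough to $\tilde\phi$, it thus has an invariant graph in each layer. The region $M'$ between these graphs is invariant, and $\tilde M\subset M'\subset M_{1+2\eta}$. So the $N$-step average of $U$ under $\psi$ is within $C\eta$ of $\bar U$ in $L^1(M')$.

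By Birkhoff's theorem, the infinite-time average exists almost everywhere on $M'$. It is the conditional expectation of the $N$-step average with respect to the invariant sets, and therefore obeys the same $L^1$ bound. Markov's inequality gives (b) for small $\eta$.
\end{proof}

\section{Benchmarks with two first integrals}\label{sec:bench}
Theorem \ref{thm:stab} requires tori of codimension one, and neither benchmark of \cite{vpnets} is of this type. The Volterra equations conserve $p+q+r$ and $pqr$. The planar charged particle conserves its energy and the momentum $x_1v_2-x_2v_1+R^3/3$, where $R^2=x_1^2+x_2^2$.

With two integrals, a well-known drift mechanism \cite{gm} rules out an estimate like Theorem \ref{thm:stab} for every $r$. Near a compact regular common level set there are coordinates $(\theta,a)$, with $a\in\R^2$ and constant Jacobian, in which $f=\omega(a)\cdot\partial_\theta$. Suppose that $D\omega(a_0)e\ne0$. Let $Y(a)$ be a compactly supported source-free planar field that equals $e$ near $a_0$. For $a$ near $a_0$ and $t\le c/\delta$, the flow of $f+\delta Y\cdot\partial_a$ has action error $\delta te$ and angle error
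\[
\tfrac12\delta t^2D\omega(a)e+O(\delta^2t^3).
\]
The one-step error is $O(\delta)$ in every $C^r$, yet the prediction error reaches order one at a time of order $\delta^{-1/2}$. By Lemma \ref{lem:net}, there are VPNets with the same behaviour. For such systems, volume preservation and one-step accuracy alone do not imply linear error growth.

\section{Conclusions and future works}\label{sec:concl}
For an integrable source-free flow with one first integral, volume preservation gives an all-time guarantee once the error is small in $D^2+8$ derivatives. This order of growth is necessary. Up to $D^2/8-O(D)$ derivatives, the flow is a limit of ergodic flows, and an accurate VPNet can lose the first integral completely.

We have not determined the leading constant, which lies between $1/8$ and $1$. The constant $C_0$ has not been optimized, so the quadratic range improves on $D-13$ only in high dimension, and Theorem \ref{thm:erg} says nothing for $D<13$. The threshold concerns conservation for all time, and a guarantee on a prescribed finite horizon may need fewer derivatives.

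The networks in Theorem \ref{thm:erg} are constructed rather than trained, and we give no bound on their size or on the time they need to cross the shell. It would be useful to know whether training avoids such networks, and which further constraint gives linear error growth in the presence of several first integrals.

\end{document}
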